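# Where do curvature-driven pathways lead? Funnels and tentacles around typical minima of the pure spherical $p$-spin model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask where a system ends up when it is driven out of a minimum using local information, and then left to relax. We consider the pure spherical $p$-spin model with $p\ge3$, and a typical minimum at a fixed energy density below the threshold. The pathways may use, in any way, the whole Hessian at the minimum and up to $cN$ adaptive gradient evaluations. We prove that for each fixed $\delta>0$ and small enough $c$, with probability tending to one as $N\to\infty$, every point of such a pathway lying at least $\delta$ below the threshold flows back to the starting minimum (or to its antipode, for even $p$). The return takes a time $O(\delta^{-3/2})$. These methods therefore find no other minimum or saddle at that depth. We deduce that the basin of attraction has tentacles that lie entirely below the threshold and reach arbitrarily small positive overlap with the minimum.

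---

To leave a local minimum of a rugged landscape one has to find a pass, and in high dimension it is not obvious where to look. A common strategy is to let the landscape suggest the direction. One pushes the system along a soft mode [1], or climbs along the direction of lowest curvature while relaxing the others [2, 3]. One then releases the system and checks whether it falls into a new minimum.

Pacco, Biroli and Ros [4] studied the value of curvature information in the spherical $3$-spin model, for paths joining two given stationary points. They found that bending the geodesic towards the softest mode of the starting minimum does not lower the barrier, while another direction built from the Hessian does. However, both that direction and the geodesic depend on the arrival point, which a search for new minima does not know.

Our goal is to determine where curvature-driven pathways lead when only the starting point is given. Such pathways can go far: they can become almost orthogonal to the minimum while staying below the threshold energy, in the range where the landscape has exponentially many minima. One would expect a system released there to be caught by one of them. We show that it travels all the way back instead. For a method with access to the initial Hessian and to a small extensive number of gradients, the landscape below the threshold is a single funnel, up to the symmetry $\sigma\to-\sigma$ for even $p$.

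*The landscape and its basins.* Let $\mathcal S$ be the unit sphere of $\mathbb R^N$, and fix $p\ge3$. The energy density is

$$
\epsilon(\sigma)=\frac{\langle J,\sigma^{\otimes p}\rangle}{\sqrt{2N}},\qquad \mathbb E[\epsilon(\sigma)\epsilon(\sigma')]=\frac{(\sigma\cdot\sigma')^p}{2N}, \tag{1}
$$

where $J$ is a standard Gaussian vector in the space of symmetric $p$-tensors. The threshold is $\epsilon_{\rm th}=-\sqrt{2(p-1)/p}$. Let $\mathcal N(\epsilon)$ be the number of stationary points with energy at most $\epsilon$. We use two known facts.

- The limit of $N^{-1}\log\mathbb E\mathcal N(\epsilon)$ exists. It is continuous and strictly increasing for $\epsilon<\epsilon_{\rm th}$, and it vanishes at a value $\epsilon_{\rm gs}<\epsilon_{\rm th}$ [5].
- For $\epsilon\in(\epsilon_{\rm gs},\epsilon_{\rm th})$, the ratio $\mathcal N(\epsilon)/\mathbb E\mathcal N(\epsilon)$ tends to one in probability [6].

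Fix $\epsilon_0\in[\epsilon_{\rm gs},\epsilon_{\rm th})$. If $\epsilon_0>\epsilon_{\rm gs}$, we draw the reference point $\sigma^0$ uniformly among the stationary points counted by $\mathcal N(\epsilon_0)$. If $\epsilon_0=\epsilon_{\rm gs}$, we take a ground state. With probability tending to one, $\sigma^0$ is a local minimum of energy $\epsilon_0+o(1)$. We denote overlaps and depths by

$$
q=\sigma\cdot\sigma^0,\qquad d(\sigma)=\epsilon_{\rm th}-\epsilon(\sigma),\qquad d_0=\epsilon_{\rm th}-\epsilon_0 .
$$

Relaxation means the gradient flow $\dot\sigma_t=-\mathbf g(\sigma_t)$, where $\mathbf g(\sigma)=\nabla\epsilon(\sigma)-p\,\epsilon(\sigma)\sigma$. The basin of $\sigma^0$ is the set of initial conditions whose trajectory converges to $\sigma^0$.

*Local explorations.* An *exploration with $k$ queries* is given $\sigma^0$, its energy, the whole Hessian at $\sigma^0$, and an independent source of randomness. It chooses points $z_1,\dots,z_k\in\mathbb R^N$ one after the other, and it learns $\nabla\epsilon(z_j)$ after choosing $z_j$. Each choice is an arbitrary measurable function of what is already known. No continuity and no bound on computing time are assumed. The *explored space* is

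$$
V=\operatorname{span}\{\sigma^0,z_1,\dots,z_k\},
$$

and a pathway is a continuous curve in $V\cap\mathcal S$.

Any vector that the exploration can compute, such as an exact eigenvector of the initial Hessian, can be added to $V$ with one query. A Hessian–vector product at any other point costs $p$ queries, by polynomial interpolation. The definition thus covers soft-mode pushing, the activation–relaxation and dimer methods, and discretized Langevin dynamics, as long as they respect the query budget.

*The explored landscape and the underlying operator problem.* Set $n=p-1$ and $a=\sqrt{p/2}$. Each informative query produces a new direction, attached to a tensor made of older directions. We show in Appendix C that when $k/N$ is small, the explored landscape is uniformly close to

$$
\bar\epsilon(v)=\epsilon(\sigma^0)\,(v\cdot\sigma^0)^p-a\,v\cdot\Gamma v^{\otimes n}, \tag{2}
$$

where the partial isometry $\Gamma$ sends each such tensor to its new direction. Below the threshold, the gradient of (2) factorizes, see Eq. (B3). Because $\Gamma$ only maps old directions to new ones, this factorization yields a lower bound on the gradient that does not deteriorate with the number of queries.

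*Results.* All parameters are fixed as $N\to\infty$, and "with high probability" means with probability tending to one.

**Theorem 1 (funnel).** *Let $p\ge3$ and $\epsilon_0\in[\epsilon_{\rm gs},\epsilon_{\rm th})$. There are $\kappa,\tau>0$, depending only on $p$ and $\epsilon_0$, with the following property. For every $\delta>0$ there is $c>0$ such that, for any exploration with at most $cN$ queries, with high probability all $\sigma\in\mathcal S$ within distance $c$ of $V$ satisfy:*

*(a) $d(\sigma)\le d_0|q|^p+\delta$.*

*(b) If $d=d(\sigma)\ge0$, then*

$$
|\mathbf g(\sigma)|\ \ge\ \kappa\, d\,\min\{d^{1/4},\sqrt{1-q^2}\}-\delta . \tag{3}
$$

*(c) If $d(\sigma)\ge\delta$, then $q\ne0$, and the flow started at $\sigma$ satisfies*

$$
|\sigma_t-\operatorname{sign}(q)\,\sigma^0|\le e^{-\kappa(t-t_*)}\quad\text{for all }t\ge t_*=\tau\, d(\sigma)^{-3/2}. \tag{4}
$$

*For odd $p$ the sign in (c) is positive.*

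By (c), every stationary point of depth at least $\delta$, other than $\pm\sigma^0$, stays at a distance of order one from the whole explored space. This holds for saddles as well as minima. Moreover, a pathway that starts at $\sigma^0$ and stays below $\epsilon_{\rm th}-\delta$ never leaves the basin of $\sigma^0$.

The next statement shows that the profile in (a) is attained, and that climbing to the threshold is enough to escape.

**Theorem 2 (optimal pathway).** *For $p$ and $\epsilon_0$ as above and every $\delta>0$, there is an exploration, with a number of queries independent of $N$, that with high probability constructs a pathway starting at $\sigma^0$, reaching $q=0$, and satisfying everywhere*

$$
\epsilon(\sigma)\le\epsilon_{\rm th}-d_0|q|^p+\delta . \tag{5}
$$

*If $\epsilon_0>\epsilon_{\rm gs}$, then with high probability the flow started at its endpoint converges neither to $\sigma^0$ nor to $-\sigma^0$.*

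For $\epsilon_0>\epsilon_{\rm gs}$, the energy that an exploration with $o(N)$ queries must reach to leave the basin is therefore exactly $\epsilon_{\rm th}$. Combining the construction with Theorem 1 gives a statement about the landscape alone.

**Corollary 3 (tentacles).** *For $p$ and $\epsilon_0$ as above, every $q\in(0,1)$ and every $\delta>0$, there is $c>0$ such that with high probability the basin of $\sigma^0$ contains $\lfloor cN\rfloor$ spherical caps of radius $c$, all lying below the threshold. Their centers have overlap $q$ with $\sigma^0$, mutual overlaps $q^2$, and energies within $\delta$ of $\epsilon_{\rm th}-d_0q^p$. Every point of these caps obeys (4) with $t_*\le\tau(d_0q^p/2)^{-3/2}$.*

In particular, there are gradient-flow lines that start almost orthogonal to the ground state, stay below the threshold, and reach its neighborhood in a time independent of $N$.

*Discussion.* The computations of Refs. [7, 8] predict that a typical minimum is surrounded by exponentially many index-one saddles below the threshold, through which activated dynamics can escape. Theorem 1 shows that local explorations find none of them. The failure of the softest mode observed in Ref. [4] thus extends, when the arrival point is unknown, to every use of the initial Hessian.

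For algorithms that are not given a minimum, the threshold is known to be reachable [9], and to be impassable for Lipschitz [10] and stable [11] algorithms. Langevin dynamics started independently of the disorder does not find stable minima in bounded time [12]. These results do not decide our question, since an exploration started at $\sigma^0$ does stay below the threshold. The profile in (5) is what the algorithmic threshold of Refs. [9, 10] gives on a section of fixed overlap, and our pathway adapts the orthogonal-increment methods of Refs. [9, 13]. Descending from a sub-threshold point to an almost stationary one is a step used in Ref. [11]. The new statements are the gradient bound (3), the return to $\sigma^0$, and the resulting shape of the basin.

Dynamics started uniformly at fixed overlap with a stationary point is analyzed in Ref. [14], and a fibered structure of the basins is proposed in Ref. [15]. The initial conditions of Corollary 3 are instead selected, and they return however small their fixed positive overlap is. We borrow the word "tentacles" from work on coupled oscillators [16, 17].

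Several questions remain open. The exponent in (4) mirrors the decay $\epsilon-\epsilon_{\rm th}\sim t^{-2/3}$ observed above the threshold [18], but we do not prove that it is optimal. Our results do not cover atypical minima, explorations that know the arrival point, or whole Hessians at points other than $\sigma^0$. It would also be interesting to find the analogue of Theorem 1 for mixed models, where stability is not determined by the energy.

## Appendix A: Conditioning on the reference minimum

In the appendices we write $x=\sigma^0$. Recall that $n=p-1$ and $a=\sqrt{p/2}$, so that $p|\epsilon_{\rm th}|=2a\sqrt n$. We denote by $\operatorname{Sym}^rU$ the symmetric $r$-tensors over $U$, and by $\operatorname{Sym}$ the orthogonal projection onto symmetric tensors. The *degree of a tensor in $U^\perp$* is its number of factors in $U^\perp$, the other factors being in $U$.

For a homogeneous polynomial $P$ of degree $p$, let $\|P\|=\sup_{|v|\le1}|P(v)|$. Banach's theorem [19] states that $\|P\|$ equals the norm of the associated symmetric multilinear form. Hence

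$$
\|\nabla^rP(v)\|\le p^r\|P\|\quad(|v|\le1),\qquad \|P\|\le2\max_{v\in\text{net}}|P(v)|, \tag{A1}
$$

for any $1/(2p)$-net of the unit ball. In dimension $D$ there is such a net with at most $(1+4p)^D$ points.

Let $\mathbb P_*$ be the law of $J$ conditioned on $\nabla\epsilon(x)=p\epsilon_*x$, for a fixed $x\in\mathcal S$. We call an event *overwhelming* if there are $c>0$ and an open interval $I\ni\epsilon_0$ such that, for large $N$, the event fails with $\mathbb P_*$-probability at most $e^{-cN}$, uniformly in $x$ and in $\epsilon_*\in I$. Events may also depend on the randomness of the exploration.

The conditioning fixes the components of $J$ of degree $0$ and $1$ in $x^\perp$, and leaves the others independent and standard. The components of degree at most $2$ contribute to $\epsilon(v)$ the term

$$
\epsilon_*q^p-\frac{a\sqrt n}{2}\,q^{n-1}\,v\cdot Wv,\qquad q=v\cdot x, \tag{A2}
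$$

where $W$ is a GOE matrix on $x^\perp$ with off-diagonal variance $1/N$. Its spectral distribution converges to the semicircle law $\mu$ on $[-2,2]$, and its extreme eigenvalues converge to $\pm2$. Deviations of fixed size have exponentially small probability [20].

The Riemannian Hessian at $x$ is $\mathcal H=-a\sqrt n\,W-p\epsilon_*$. Set $\gamma=pd_0/2$. By (A1) and a union bound, for a suitable constant $L$ the event

$$
\mathcal G=\{\|\epsilon\|\le L,\ \ \mathcal H\ge\gamma\}
$$

is overwhelming.

**Lemma A.** *An overwhelming event holds with high probability when $J$ and $\sigma^0$ are drawn as in the main text.*

*Proof.* Let $h_i$ be the eigenvalues of $\mathcal H$, and let $X=\sum_i\log\max(|h_i|,\gamma)$. By the Hoffman–Wielandt inequality, $X$ is a Lipschitz function of the underlying standard Gaussians, with a constant independent of $N$. We have $|\det\mathcal H|\le e^X$, with equality on $\mathcal G$. Gaussian concentration then gives

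$$
\mathbb E_*[\det\mathcal H^2]\le Ce^{2\mathbb E_*X}\le C'\,(\mathbb E_*|\det\mathcal H|)^2 .
$$

In the Kac–Rice formula, a stationary point of energy $\epsilon_*$ is weighted by $|\det\mathcal H|$ under $\mathbb P_*$. By Cauchy–Schwarz, for any interval $I'\subset I$, the expected number of stationary points with energy in $I'$ for which the event fails is at most

$$
C''e^{-cN/2}\,\mathbb E\mathcal N(\sup I').
$$

If $\epsilon_0>\epsilon_{\rm gs}$, take $I'=I\cap(-\infty,\epsilon_0]$. Markov's inequality and the two facts quoted from Refs. [5, 6] show that these points, together with those of energy below $I'$, form a vanishing fraction of $\mathcal N(\epsilon_0)$.

If $\epsilon_0=\epsilon_{\rm gs}$, take a neighborhood $I'$ of $\epsilon_{\rm gs}$ so small that $\mathbb E\mathcal N(\sup I')\le e^{cN/4}$. With high probability the ground-state energy lies in $I'$, and the event fails for no stationary point with energy in $I'$. ∎

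## Appendix B: Causal models, their energy and their gradient

This appendix is deterministic, and we assume $\epsilon_*\in[\epsilon_0-1,\epsilon_{\rm th})$.

A *causal model* consists of the following data.

- A real Hilbert space $\mathcal X$ with an orthonormal basis formed by $x$ and vectors $\phi_\alpha$, where $\alpha$ runs over a countable well-ordered set. We write $\mathcal X_\alpha$ for the closed span of $x$ and the $\phi_\beta$ with $\beta<\alpha$.
- Tensors $Y_\alpha\in\operatorname{Sym}^n\mathcal X_\alpha$ of norm $0$ or $1$, orthogonal to each other and to $x^{\otimes n}$.

We set

$$
\Gamma Y=\sum_\alpha\langle Y_\alpha,Y\rangle\phi_\alpha,\qquad \bar\epsilon(v)=\epsilon_*(v\cdot x)^p-a\,v\cdot\Gamma v^{\otimes n}.
$$

Thus $\|\Gamma\|\le1$, $\Gamma^*\phi_\alpha=Y_\alpha$ and $\Gamma^*x=0$. Let $\bar d$ and $\bar{\mathbf g}$ be the depth and the spherical gradient associated with $\bar\epsilon$. A unit vector $\sigma$ is *resolved* if $\sigma^{\otimes n}$ belongs to the closed span of $x^{\otimes n}$ and the $Y_\alpha$. Equivalently,

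$$
\Gamma^*\Gamma\sigma^{\otimes n}=\sigma^{\otimes n}-q^nx^{\otimes n}. \tag{B1}
$$

### 1. The energy

**Lemma B1.** *Every unit vector satisfies $\bar d(\sigma)\le(\epsilon_{\rm th}-\epsilon_*)|q|^p$.*

*Proof.* Put $u_\alpha=\phi_\alpha\cdot\sigma$ and $y_\alpha=\langle Y_\alpha,\sigma^{\otimes n}\rangle$, and define

$$
s_\alpha=q^2+\sum_{\beta<\alpha}u_\beta^2,\qquad S_\alpha=q^{2n}+\sum_{\beta\le\alpha}y_\beta^2 .
$$

Bessel's inequality in $\operatorname{Sym}^n\mathcal X_\alpha$ gives $S_\alpha\le s_\alpha^n$. The function $\psi(s)=\sqrt{ns^{n-1}}$ is increasing, so whenever $y_\alpha\neq0$,

$$
2u_\alpha y_\alpha\le\psi(s_\alpha)u_\alpha^2+\frac{y_\alpha^2}{\psi(s_\alpha)}\le\int_{s_\alpha}^{s_\alpha+u_\alpha^2}\psi(s)\,ds+\int_{S_\alpha-y_\alpha^2}^{S_\alpha}\frac{dS}{\psi(S^{1/n})}.
$$

In each of the two families the intervals have disjoint interiors. After the substitution $S=s^n$, each family contributes at most $\int_{q^2}^1\psi$. Hence

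$$
a\,\sigma\cdot\Gamma\sigma^{\otimes n}\le a\int_{q^2}^1\psi(s)\,ds=|\epsilon_{\rm th}|\,(1-|q|^p). \tag{B2}
$$

Since $\epsilon_*q^p\ge\epsilon_*|q|^p$, the claim follows. ∎

### 2. The gradient

**Lemma B2.** *There is $\kappa>0$, depending only on $p$ and $\epsilon_0$, such that every resolved $\sigma$ with $\bar d=\bar d(\sigma)>0$ satisfies*

$$
|\bar{\mathbf g}(\sigma)|\ge\kappa\,\bar d\,\min\{\bar d^{1/4},\sqrt{1-q^2}\}.
$$

*Proof.* **Factorization.** Write $\bar\epsilon(\sigma)=\epsilon_{\rm th}(\rho+\rho^{-1})/2$ with $\rho\in(0,1)$. Put $\theta=1-\rho$ and $\zeta=|\bar{\mathbf g}(\sigma)|$. Define the operator $K$ on $\mathcal X$ by

$$
y\cdot Kv=\langle\Gamma^*v,\ y\otimes\sigma^{\otimes(n-1)}\rangle .
$$

Modulo multiples of $x$, differentiation and (B1) give

$$
\bar{\mathbf g}(\sigma)/a\equiv\sqrt n(\rho+\rho^{-1})\sigma-\Gamma\sigma^{\otimes n}-nK\sigma,\qquad K\Gamma\sigma^{\otimes n}\equiv\sigma .
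$$

Therefore

$$
\frac{\rho}{a\sqrt n}\,\bar{\mathbf g}(\sigma)\equiv(1-\rho\sqrt n\,K)\,w,\qquad w=\sigma-\frac{\rho}{\sqrt n}\,\Gamma\sigma^{\otimes n}. \tag{B3}
$$

The prefactor on the left is smaller than one.

**A decreasing family of seminorms.** Let $T_0$ be the projector on $x^\perp$, and define

$$
T_{j+1}=\Gamma\,[1-(1-T_j)^{\otimes n}]\,\Gamma^* .
$$

We have $T_1=\Gamma\Gamma^*\le T_0$. By induction, $0\le T_{j+1}\le T_j\le1$ and $T_jx=0$. Hence $T_j$ converges strongly to a fixed point $T$ of the recursion.

This limit is zero. Otherwise, let $\alpha$ be the first index with $T\phi_\alpha\ne0$. Then $T$ vanishes on $\mathcal X_\alpha$, so $T\phi_\alpha=\Gamma[1-(1-T)^{\otimes n}]Y_\alpha=0$, a contradiction.

Set $\|v\|_j^2=v\cdot T_jv$ and

$$
b_j=\|\sigma\|_j^2,\qquad \omega_j=\|w\|_j,\qquad \Lambda_j=1+(n-1)b_j\in[1,n],
$$

with the convention $b_{-1}=b_0=1-q^2$. The sequence $b_j$ decreases to zero, and $\omega_j$ is bounded.

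**A lower bound on $\omega_j$.** By (B1), for all $j\ge0$,

$$
\|\Gamma\sigma^{\otimes n}\|_j^2=1-(1-b_{j-1})^n .
$$

For $b\in[0,1]$ and $\Lambda=1+(n-1)b$, we have

$$
\frac{1-(1-b)^n}{n}=\int_0^b(1-s)^{n-1}ds\le\int_0^b\frac{ds}{1+(n-1)s}=\frac{\log\Lambda}{n-1}\le\frac b{\sqrt\Lambda}.
$$

The triangle inequality then yields

$$
\omega_j\ge\sqrt{b_j}-\rho\sqrt{b_{j-1}}\ \Lambda_{j-1}^{-1/4}. \tag{B4}
$$

**An upper bound on $\omega_j$.** We claim that

$$
n\|Kv\|_j^2\le\Lambda_j\|v\|_{j+1}^2 .
$$

Consider the isometry $\iota v=((1-T_j)^{1/2}v,\ T_j^{1/2}v)$ into $\mathcal X\oplus\mathcal X$. Let $\Pi$ project on the second summand, and let $D=\iota^{\otimes n}\Gamma^*v$. Then

$$
\|Kv\|_j=\sup_{y=\Pi y,\ |y|=1}\big\langle D,\ \operatorname{Sym}(y\otimes(\iota\sigma)^{\otimes(n-1)})\big\rangle .
$$

The tensor on the right is annihilated by $(1-\Pi)^{\otimes n}$. We may thus replace $D$ by $[1-(1-\Pi)^{\otimes n}]D$, whose norm is $\|v\|_{j+1}$. The squared norm of the tensor on the right is $[1+(n-1)(y\cdot\iota\sigma)^2]/n\le\Lambda_j/n$. This proves the claim. With (B3), it gives

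$$
\omega_j\le\rho\,\Lambda_j^{1/2}\,\omega_{j+1}+\zeta . \tag{B5}
$$

**Comparing the two bounds.** Call an index $j\ge0$ *slow* if $b_j\ge b_{j-1}\Lambda_{j-1}^{-1/3}$. The index $0$ is slow. At a slow index, (B4) gives

$$
\omega_j\ge\sqrt{b_{j-1}}\,\Lambda_{j-1}^{-1/6}\big(1-\rho\Lambda_{j-1}^{-1/12}\big)\ge c_1\sqrt{b_{j-1}}\,\max\{\theta,b_{j-1}\}, \tag{B6}
$$

with $c_1=n^{-1/6}(1-n^{-1/12})$. Here we used that $1-\Lambda^{-1/12}$ is concave in $b$.

Let $j_*\ge0$ be the first index with $(n-1)b_{j_*}\le\theta$. For $j\ge j_*$ we have $\rho\Lambda_j^{1/2}\le1-\theta/2$. Iterating (B5) gives

$$
\omega_{j_*}\le2\zeta/\theta .
$$

If $j_*=0$, this and (B6) imply $\zeta\ge c_1\theta^2\sqrt{1-q^2}/2$.

Suppose now that $j_*\ge1$, and let $i$ be the last slow index in $[0,j_*]$. Put $\tilde b_j=b_j$ for $j<j_*$, and $\tilde b_{j_*}=b_{j_*-1}\Lambda_{j_*-1}^{-1/3}$. All these numbers are at least

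$$
b_*=\frac{\theta}{(n-1)\,n^{1/3}} .
$$

For $i\le j<j_*$ we have $\tilde b_{j+1}\le\tilde b_j\Lambda_j^{-1/3}$. So (B5) implies

$$
\frac{\omega_j}{\tilde b_j^{3/2}}\le\rho\,\frac{\omega_{j+1}}{\tilde b_{j+1}^{3/2}}+\frac{\zeta}{b_*^{3/2}} .
$$

We iterate from $i$ to $j_*$, and use (B6) together with $\tilde b_i\le b_{i-1}$:

$$
c_1\le\frac{\omega_i}{\tilde b_i^{3/2}}\le\frac{3\zeta}{\theta\,b_*^{3/2}} .
$$

In both cases, therefore, $\zeta\ge c_2\theta^2\min\{\sqrt\theta,\sqrt{1-q^2}\}$ with $c_2=c_2(p)>0$.

Finally, $\bar d=|\epsilon_{\rm th}|\theta^2/(2\rho)$. Lemma B1 gives $\bar d\le d_0+1$, so $\rho$ is bounded away from zero and $\theta^2\ge c_3\bar d$. ∎

## Appendix C: The landscape seen by an exploration

The proof below uses sequential Gaussian conditioning, as in Ref. [21], and the classical representation of a semicircular variable as a shift plus its adjoint [20].

**Lemma C.** *For every $\eta>0$ there is $c_0>0$ such that the following holds for large $N$, for any exploration with $k\le c_0N$ queries, with $\mathbb P_*$-probability at least $1-e^{-c_0N}$. There is a subspace $U$ with $V\subset U\subset\mathbb R^N$ that can be identified isometrically with a subspace of a causal model, preserving $x$. Every queried unit vector is resolved, and all unit $v\in U$ satisfy*

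$$
|\epsilon(v)-\bar\epsilon(v)|\le\eta,\qquad|P_U\nabla\epsilon(v)-\nabla\bar\epsilon(v)|\le\eta, \tag{C1}
$$

*where $P_U$ is the projector on $U$.*

*Proof.* **Spectral bins.** Divide $[-2,2]$ into $m$ equal intervals $I_l$, with midpoints $\lambda_l$. Let $P_l$ be the corresponding spectral projectors of $W$ on $x^\perp$. Eigenvalues outside $[-2,2]$ are assigned to the two outer intervals. Put $W'=\sum_l\lambda_lP_l$. For any fixed $\eta'>0$, outside an exponentially unlikely event,

$$
\|W-W'\|\le3/m,\qquad|N^{-1}\operatorname{rank}P_l-\mu(I_l)|\le\eta'\quad\text{for all }l. \tag{C2}
$$

**What a query reveals.** Initially the exploration knows the projection of $J$ on $\mathcal L_0$, the symmetric tensors of degree at most $2$ in $x^\perp$. Keep from each $z_j^{\otimes n}$ only its part of degree at least $2$ in $x^\perp$, and apply Gram–Schmidt to these parts. This gives tensors $Y_1,\dots,Y_k$, where $Y_j=0$ in case of linear dependence. After $j$ queries, the exploration knows the projection of $J$ on

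$$
\mathcal L_j=\mathcal L_{j-1}+\operatorname{Sym}(Y_j\otimes\mathbb R^N).
$$

The space $\mathcal L_j$ is determined before the $j$-th answer. By induction, conditionally on the first $j$ answers, $J$ is standard Gaussian on $\mathcal L_j^\perp$.

We now define vectors $\xi_j$ and spaces $U_j$ recursively. Let $U_j$ be the smallest space that contains $x,z_1,\xi_1,\dots,\xi_{j-1},z_j$ and is invariant under all $P_l$. It is determined before the $j$-th answer, and $Y_1,\dots,Y_j\in\operatorname{Sym}^nU_j$. For $Y,Y'\in\operatorname{Sym}^nU_j$ and $v,v'\perp U_j$,

$$
\langle\operatorname{Sym}(Y\otimes v),\operatorname{Sym}(Y'\otimes v')\rangle=p^{-1}\langle Y,Y'\rangle\,v\cdot v' . \tag{C3}
$$

Both $\mathcal L_{j-1}$ and $\mathcal L_j$ are graded by the degree in $U_j^\perp$, and they differ only in degrees $0$ and $1$. The tensor $Y_j$ is orthogonal to the earlier $Y_i$ and to all tensors of degree at most $1$ in $x^\perp$. Hence (C3) gives

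$$
\mathcal L_j\ominus\mathcal L_{j-1}=\operatorname{Sym}(Y_j\otimes U_j^\perp)\oplus\mathcal R_j,\qquad\mathcal R_j\subset\operatorname{Sym}^pU_j .
$$

The projection of $J$ on the first summand is $-\sqrt p\,\operatorname{Sym}(Y_j\otimes\xi_j)$, where $\xi_j$ is conditionally standard Gaussian in $U_j^\perp$. This defines $\xi_j$. If $Y_j=0$, we draw $\xi_j$ with the same law from auxiliary randomness.

Let $U$ be the smallest $P_l$-invariant space containing $U_k$ and $\xi_k$. We obtain

$$
\epsilon(v)=\epsilon_*q^p-\frac{a\sqrt n}2q^{n-1}v\cdot Wv-a\sum_j\frac{\xi_j\cdot v}{\sqrt N}\langle Y_j,v^{\otimes n}\rangle+R(v), \tag{C4}
$$

where $R$ is the contribution of $\mathcal R_1,\dots,\mathcal R_k$ and $\mathcal L_k^\perp$.

**The remainder.** For each $l$, apply Gram–Schmidt to $P_lz_1,P_l\xi_1,\dots,P_lz_k,P_l\xi_k$. This gives vectors $\mathbf e_{i,l}$, $1\le i\le2k$, set to zero in case of dependence. Together with $x$, they span $U$.

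Fix a coefficient vector $\mathbf c$ in the unit ball of $\mathbb R^{1+2km}$, and let $v(\mathbf c)$ be the corresponding combination. The projection of $v(\mathbf c)^{\otimes p}$ on $\mathcal R_j$ depends only on $P_{U_j}v(\mathbf c)$, which is determined before the $j$-th answer. Thus $\sqrt{2N}R(v(\mathbf c))$ is a sum of conditionally centered Gaussian increments. Their conditional variances add up to at most one, so

$$
\mathbb P_*\big(|R(v(\mathbf c))|>\eta'\big)\le2e^{-N\eta'^2}.
$$

Apply (A1) to the polynomial $\mathbf c\mapsto R(v(\mathbf c))$. If $k/N$ is small enough in terms of $m$ and $\eta'$, then $|R|\le2\eta'$ on the unit ball of $U$, outside an exponentially unlikely event.

Next, $\mathbf e_{2j,l}=P_l\xi_j/|P_l\xi_j|$. Set

$$
f_j=\sum_l\sqrt{\mu(I_l)}\ \mathbf e_{2j,l}.
$$

Conditionally, $|P_l\xi_j|^2$ is a chi-square variable whose number of degrees of freedom is within $2k$ of $\operatorname{rank}P_l$. By (C2), $\max_j|\xi_j/\sqrt N-f_j|$ can be made arbitrarily small by decreasing $\eta'$ and $k/N$, with exponentially small failure probability. These differences are mutually orthogonal. By Cauchy–Schwarz, replacing $\xi_j/\sqrt N$ with $f_j$ changes the sum in (C4) by at most that maximum.

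Choosing first $m$, then $\eta'$, then $k/N$, we find that $\epsilon$ is arbitrarily close on the unit ball of $U$ to

$$
\hat\epsilon(v)=\epsilon_*q^p-\frac{a\sqrt n}2q^{n-1}v\cdot W'v-a\sum_j(f_j\cdot v)\langle Y_j,v^{\otimes n}\rangle . \tag{C5}
$$

By (A1), $P_U\nabla\epsilon$ is correspondingly close to $\nabla\hat\epsilon$.

**The causal model.** Let $\mathcal X$ be the direct sum of $\mathbb Rx$ and $2k$ copies of $L^2(\mu)$. Identify each nonzero $\mathbf e_{i,l}$ with the function $\mathbf 1_{I_l}/\sqrt{\mu(I_l)}$ in copy $i$. Then $f_j$ is the constant function $1$ in copy $2j$, and $W'$ is multiplication by the step function equal to $\lambda_l$ on $I_l$. Formula (C5) extends to $\mathcal X$, and its gradient at a point of $U$ still lies in $U$.

Let $\phi_{i,r}$, $r\ge0$, be the orthonormal Chebyshev polynomials in copy $i$. They satisfy $\phi_{i,0}=1$ and $\lambda\phi_{i,r}=\phi_{i,r+1}+\phi_{i,r-1}$, with $\phi_{i,-1}=0$. Order the pairs $(i,r)$ lexicographically, and set

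$$
Y_{(2j-1,0)}=0,\qquad Y_{(2j,0)}=Y_j,\qquad Y_{(i,r)}=\sqrt n\,\operatorname{Sym}(x^{\otimes(n-1)}\otimes\phi_{i,r-1})\quad(r\ge1).
$$

This is a causal model, because $Y_j$ involves only $x$ and the first $2j-1$ copies, and has degree at least $2$ in $x^\perp$.

By the three-term recursion, its energy $\bar\epsilon$ is (C5) with $W'$ replaced by multiplication by $\lambda$. This changes values and gradients on the unit ball by $O(1/m)$, which proves (C1).

Finally, the $Y_{(i,r)}$ with $r\ge1$ span the tensors of degree $1$ in $x^\perp$, and the $Y_j$ span the higher-degree parts of the $z_j^{\otimes n}$. Every queried unit vector is therefore resolved. ∎

## Appendix D: Relaxation, and proof of Theorem 1

By Lemma A, it is enough to show that the conclusions are overwhelming. We work on $\mathcal G$. With $d_+=\max(d,0)$, set

$$
F(\sigma)=\kappa\,d_+\min\{d_+^{1/4},\sqrt{1-q^2}\}.
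$$

### 1. The bounds along all trajectories

Fix $\eta>0$ and $t_{\max}<\infty$. We claim that for small $c$ the following event is overwhelming: every trajectory that starts within distance $c$ of $V$ satisfies

$$
d(\sigma_t)\le d_0|\sigma_t\cdot x|^p+\eta,\qquad|\mathbf g(\sigma_t)|\ge F(\sigma_t)-\eta\qquad(0\le t\le t_{\max}). \tag{D1}
$$

On $\mathcal G$, all the functions in (D1) have a modulus of continuity independent of $N$.

Parametrize $V$ by coefficients in the Gram–Schmidt basis of $x,z_1,\dots,z_k$. Take an $h$-net of the unit ball of coefficients, with at most $(3/h)^{k+1}$ points. For each point of the net, extend the exploration as follows. Start from the corresponding normalized vector of $V$, or from $x$ if that vector vanishes, and query the first $\lceil t_{\max}/h\rceil+1$ points of the Euler scheme

$$
\sigma\mapsto\frac{\sigma-h\mathbf g(\sigma)}{|\sigma-h\mathbf g(\sigma)|}.
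$$

This adds a number of queries independent of $N$.

Apply Lemma C to each extended exploration, with a tolerance much smaller than $\eta$. Since $|P_U\mathbf g|\le|\mathbf g|$, Lemmas B1 and B2 give (D1) with $\eta/2$ at all its Euler points, provided $\epsilon_*$ is close enough to $\epsilon_0$. The failure probability is at most $e^{-c_0N}$, where $c_0$ does not depend on $h$.

On $\mathcal G$, Gronwall's inequality shows that any trajectory starting within distance $h$ of $V$ stays within $C(t_{\max})h$ of the points of one of these schemes, up to time $t_{\max}$. Choose $h$ so small that this implies (D1). Then choose $c\le\min(h,c_0/2)$ so small that $(3/h)^{cN+1}\le e^{c_0N/2}$ for large $N$. A union bound proves the claim.

Taking $t=0$ and $\eta\le\delta$ gives (a) and (b).

### 2. The return

On $\mathcal G$, Taylor's formula gives

$$
\mathbf g(\sigma)\cdot(\sigma-x)\ge\gamma|\sigma-x|^2-C|\sigma-x|^3 .
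$$

Hence there is $r_0\in(0,1)$, depending only on $p$ and $\epsilon_0$, such that a trajectory entering the cap $|\sigma-x|\le r_0$ converges to $x$ at exponential rate at least $\gamma/2$. For even $p$ the same holds at $-x$. For odd $p$, we decrease $r_0$ so that the energy is positive on the cap around $-x$.

Outside the two caps, $1-q^2\ge r_0^2/2$. Since $d\le L$, we have $F\ge\kappa'd_+^{5/4}$ there, with $\kappa'=\kappa'(p,\epsilon_0)>0$. Apply (D1) with

$$
\tau=3/\kappa'^2,\qquad t_{\max}=\tau\delta^{-3/2},\qquad\eta=\tfrac12\min\{\delta,\kappa'\delta^{5/4}\}.
$$

Let $d(\sigma)\ge\delta$. The depth is nondecreasing along the flow. As long as $t\le t_{\max}$ and the trajectory is outside the caps,

$$
\dot d=|\mathbf g|^2\ge\tfrac14\kappa'^2d^{5/2},\qquad\text{so that}\qquad\frac{\mathrm d}{\mathrm dt}\,d^{-3/2}\le-\tfrac38\kappa'^2 .
$$

Since $d^{-3/2}$ is positive, the trajectory enters a cap before time $\tau d(\sigma)^{-3/2}$. Until then, the first inequality of (D1) prevents the overlap from vanishing. The cap entered is thus the one around $\operatorname{sign}(q)x$. For odd $p$ it cannot be the cap around $-x$, where the energy is positive. Decreasing $\kappa$ so that $\kappa\le\gamma/2$, we obtain (c). ∎

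## Appendix E: The optimal pathway and the tentacles

### 1. A point at prescribed overlap

Fix $q\in[0,1)$ and an integer $M\ge2$. Set $\Delta=(1-q^2)/M$ and $s_j=q^2+j\Delta$. Let $\mathbf u$ be uniform on $\mathcal S$ and independent of everything else, and let $\mathbf e_1$ be its normalized projection on $x^\perp$. Define

$$
z_j=qx+\sqrt\Delta\,(\mathbf e_1+\dots+\mathbf e_j),\qquad E_j=\operatorname{span}\{x,\mathbf e_1,\dots,\mathbf e_j\},\qquad\mathbf e_{j+1}=-\frac{P_{E_j^\perp}\nabla\epsilon(z_j)}{|P_{E_j^\perp}\nabla\epsilon(z_j)|}, \tag{E1}
$$

where the last formula is used for $1\le j<M$. The point $\sigma[q]=z_M$ lies on $\mathcal S$ and has overlap $q$ with $x$.

This construction does not use the Hessian. Before the query at $z_j$, it has only revealed components of $J$ of degree at most $1$ in $E_{j-1}^\perp$. The components of degree at least $2$ are still standard Gaussian. This has two consequences.

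First, $\nabla\epsilon(z_{j-1})\in E_j$. For $v\perp E_j$ we therefore have

$$
v\cdot\nabla\epsilon(z_j)=\frac p{\sqrt{2N}}\big\langle J,(z_j^{\otimes n}-z_{j-1}^{\otimes n})\otimes v\big\rangle .
$$

By (C3), $P_{E_j^\perp}\nabla\epsilon(z_j)$ is conditionally centered and isotropic Gaussian, with variance $a^2(s_j^n-s_{j-1}^n)/N$ per coordinate.

Second, the Taylor remainder $\epsilon(z_j)-\epsilon(z_{j-1})-\sqrt\Delta\,\mathbf e_j\cdot\nabla\epsilon(z_{j-1})$ is conditionally centered Gaussian, with variance at most $1/(2N)$.

Consequently, for any fixed $\eta>0$, it is overwhelming that all denominators in (E1) exceed $a\Delta^{n/2}/2$ and that

$$
\epsilon(\sigma[q])\le\epsilon_0q^p-a\sum_{j=1}^{M-1}\sqrt{\Delta(s_j^n-s_{j-1}^n)}+\eta .
$$

By Cauchy–Schwarz, the $j$-th square root is at least $\int_{s_{j-1}}^{s_j}\psi$, with $\psi$ as in Lemma B1. The integral in (B2) then gives

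$$
\epsilon(\sigma[q])\le\epsilon_{\rm th}-d_0q^p+\frac{a\sqrt n}M+\eta . \tag{E2}
$$

### 2. Proof of Theorem 2

Choose $M$ and $\eta$ so that the error in (E2) is at most $\delta/2$. Choose $q_1<1$ so that, on $\mathcal G$ and for $\epsilon_*$ near $\epsilon_0$, the energy is at most $\epsilon_0+\delta$ on the cap $\{q\ge q_1\}$.

Run (E1), with the same $\mathbf u$, at each point of a finite grid of $[0,q_1]$ that contains both endpoints. The estimates above hold simultaneously on the grid. The denominators are bounded below, and the derivatives of $\epsilon$ are bounded on $\mathcal G$. An induction on $j$ thus gives

$$
|\sigma[q]-\sigma[q']|\le C(M,q_1)\,|q-q'|
$$

for grid points, with a constant independent of the grid. Join $x$ to $\sigma[q_1]$, and then join consecutive points, by geodesic arcs. For a fine enough grid, this path satisfies (5). Querying its vertices places it in $V$.

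We now prolong the path slightly. The run at $q=0$ depends only on $\mathbf u$ and on the restriction of $J$ to $x^\perp$. The numbers $x\cdot\nabla\epsilon(z_j)$ involve only components of $J$ with exactly one factor $x$. These are independent of the run, and they are unaffected by the conditioning because $p\ge3$. Hence these numbers are centered Gaussians of variance at most $a^2/N$. For any fixed $\eta'>0$, it is overwhelming that they, and $x\cdot\mathbf u$, are at most $\eta'$ in absolute value.

Let $\tilde\sigma$ be the result of running (E1) at $q=0$, with $\mathbf e_1=\mathbf u$ and with $x$ omitted from the $E_j$. The same induction gives $|\tilde\sigma-\sigma[0]|\le C(M)\eta'$. We append the arc from $\sigma[0]$ to $\tilde\sigma$, which preserves (5) for small $\eta'$. Lemma A transfers these estimates to the original ensemble.

The point $\tilde\sigma$ is a function of $J$ and $\mathbf u$ alone, and its trajectory has at most one limit. If $\epsilon_0>\epsilon_{\rm gs}$, then given $J$ and $\mathbf u$ the point $\sigma^0$ is uniform among $\mathcal N(\epsilon_0)$ candidates. The conditional probability that the limit is $\pm\sigma^0$ is therefore at most $2/\mathcal N(\epsilon_0)$, which tends to zero in probability. ∎

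### 3. Proof of Corollary 3

We may assume $\delta\le d_0q^p/4$. Choose $M$ and $\eta$ so that the error in (E2) is at most $\delta$. Run (E1) at the given $q$ a total of $\lfloor cN\rfloor$ times. In each run, choose $\mathbf e_1$ orthogonal to $x$ and to all the vectors of the earlier runs, and include those vectors in every $E_j$.

The two Gaussian statements of Sec. E.1 are unchanged, and every $E_j^\perp$ has dimension at least $N(1-cM)-1$. For small $c$, a union bound shows that (E2) holds for all the endpoints on an overwhelming event. Their components orthogonal to $x$ are mutually orthogonal, so their mutual overlaps are exactly $q^2$.

These runs, with their endpoints queried, form one exploration with at most $cMN$ queries. For small $c$, Theorem 1 applies to it. Part (a) and (E2) place the energies of the endpoints within $\delta$ of $\epsilon_{\rm th}-d_0q^p$. After decreasing $c$ once more, on $\mathcal G$ every point within distance $c$ of an endpoint has positive overlap and depth at least $d_0q^p/2$. Part (c) completes the proof. ∎
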